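# HOW MUCH SUBMODULARITY CAN A LARGE CORE RESTORE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large i.i.d. core of training data has been proposed as a way to make data value approximately submodular. Above $m$ points, a one-dimensional threshold learner has expected submodularity defect at most $4/m$. We study how far this guarantee extends to noiseless linear classification in $\mathbb R^d$, with $m\ge d$. Consider any order-invariant learner, possibly randomized and improper, whose expected error is $O(d/n)$ for every distribution and sample size $n$. For large $d$, we show that its defect is $\Omega(d/m)$ on some Gaussian distribution. For $d\ge10$ and large $m/d$, its defect is $\Omega((d/m)\log(m/d))$ on some distribution, which exceeds its entire error on the core. These distributions depend on the learner and on $m$. Maximum-margin classification matches both bounds. On the standard Gaussian, for large $d$ and $m/d$, every consistent halfspace learner has defect $\Theta(d/m)$ for some target, yet we construct an inconsistent learner with the same error rate there and defect $O(\sqrt d/m)$.

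## 1 INTRODUCTION

Data valuation prices a training point by its effect on a learned model (Ghorbani & Zou, 2019). That effect depends on the other points in the training set, so guarantees for valuation need some control over context. A standard form of control is approximate submodularity: enlarging the training set may raise a point's marginal value by at most an additive *defect* (Krause et al., 2008; Chierichetti et al., 2020).

Anonymous (2026) shows that decision boundaries create large defects, and proposes *coverage* as the remedy: value new points on top of a large i.i.d. core. Proposition 5.7 of that paper bounds the expected defect of a midpoint threshold learner by $4/m$ above a core of size $m$. The paper asks whether such guarantees extend to other learning problems, perhaps under regularity assumptions on the boundary.

One extension is immediate. If a learner is accurate on every superset of the core, it has little error left to gain or lose, and so its defect is small (Proposition 2.4). This bound says nothing about diminishing returns, because it shrinks only as fast as the gain that selection could achieve. A useful extension would make the defect much smaller than the error, possibly by redesigning the learner.

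Our main theorem rules this out for every learner with the optimal distribution-free rate. In high dimension, with Gaussian inputs, a linear boundary and correct labels, the defect is $\Omega(d/m)$ for some covariance and target (Theorem 3.1). For general input distributions it is larger by a factor $\log(m/d)$ (Theorem 4.1). Both orders are tight. The mechanism is a set of *decoy cores*. We surround the true core with copies of itself, each leaving one bit of the target undetermined. An optimal learner must resolve a typical bit from a constant number of examples, and it cannot tell which bit matters for the true risk.

We then ask what knowing the input distribution can buy. It does not help consistent halfspace learners (Theorem 5.1). An inconsistent learner can use it to reduce the defect by a factor $\sqrt d$ at the same error rate (Theorem 5.2).

Two lines of work are closest to our lower bounds. Dwork & Feldman (2018) and Dagan & Feldman (2020) study the conflict between accuracy and stable predictions, and our use of independent bits follows that idea. Their stability concerns one test point, whereas we need a change in population risk. Larsen et al. (2026) show that inserting correctly labelled points can cost known optimal learners a logarithmic factor. On some classes this loss is unavoidable; see Johny (2026) and the references there. Our logarithm has the same source, namely atoms that the sample misses. Those results concern the error after many insertions. They do not bound the marginal value of one insertion, or show that it increases with context.

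## 2 Preliminaries and Problem Setup

A *problem* $(\mathcal D,w)$ consists of a distribution on $\mathbb R^d$ and a target $w\neq0$ with $\mathcal D(w^\perp)=0$. The label of $x$ is $\operatorname{sign}\langle w,x\rangle$. We write $S_n$ for $n$ labelled i.i.d. points. The problem is *Gaussian* if $\mathcal D$ is a centered Gaussian with nonsingular covariance. Throughout, $c,C>0$ are absolute constants whose values may change, and we assume the usual measurability conditions.

A *learner* maps a finite labelled multiset to a random classifier, which need not be a halfspace. In particular, it sees no ordering and is not told which points form the core. Let $R(T)$ be its expected error under $\mathcal D$ when trained on $T$. The valuation is $v=-R$, with marginal gains
$$\Delta(z\mid T)\triangleq R(T)-R(T+z).$$

**Definition 2.1** (Core-relative defect; Anonymous, 2026). *For a core $S$,*
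$$\sigma^\star(S)\triangleq\sup_{S\subseteq A\subseteq B,\ z}\big[\Delta(z\mid B)-\Delta(z\mid A)\big]_+ ,$$
*where $A,B$ are finite and all points are correctly labelled and lie outside $w^\perp$.*

The defect can only decrease as the core grows. Adding the points of a multiset $T$ one at a time gives, for $A\subseteq B$,
$$R(B)-R(B+T)\le\sum_{z\in T}\big(\Delta(z\mid A)+\sigma^\star(A)\big).\tag{1}$$

**Definition 2.2** (Optimal and consistent learners). *For $\lambda\ge1$, a learner is* $\lambda$-optimal *if $\mathbb E R(S_n)\le\lambda d/n$ for every problem and every $n\ge1$. It is* consistent *if, on separable input, it always returns a homogeneous halfspace that labels the input correctly.*

The hard-margin support vector machine (SVM) is consistent. It is also $1$-optimal by the leave-one-out argument of Vapnik & Chervonenkis (1974), since at most $d$ constraints determine it. The one-inclusion learner (Haussler et al., 1994) and the learner of Hanneke (2016), run on shuffled input, are $O(1)$-optimal.

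### 2.1 The Version Space as the Natural Benchmark

Let $\operatorname{rad}_j(S)$ be the supremum of the errors of homogeneous halfspaces that make at most $j$ mistakes on $S$.

**Theorem 2.3** (Blumer et al., 1989; Balcan & Long, 2013). *For every problem and $m\ge d$, $\mathbb E\operatorname{rad}_0(S_m)\le C(d/m)\log(2m/d)$. For every Gaussian problem with $d\ge4$, every $m\ge1$ and every $u\ge0$,*
$$\Pr\big[\operatorname{rad}_0(S_m)>C(d+u)/m\big]\le e^{-u}.\tag{2}$$

**Proposition 2.4** (The immediate extension). *Let $m\ge d\ge4$. A consistent learner has $\mathbb E\sigma^\star(S_m)\le C(d/m)\log(2m/d)$ on every problem, and $\mathbb E\sigma^\star(S_m)\le Cd/m$ on every Gaussian problem.*

*Proof.* Above $S_m$, all risks lie in $[0,\operatorname{rad}_0(S_m)]$. Hence $\sigma^\star(S_m)\le2\operatorname{rad}_0(S_m)$. □

## 3 Even on Gaussian Data, Every Optimal Learner Has Large Spikes

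Proposition 2.4 allows a single point to account for all the remaining error. One might expect a well-designed learner to spread this error over about $d$ points and recover a bound like $4/m$. The next theorem shows that optimality prevents this.

**Theorem 3.1** (Gaussian lower bound). *Let $m\ge d\ge8$. For every $\lambda$-optimal learner there is a Gaussian problem with*
$$\mathbb E\sigma^\star(S_m)\ \ge\ \frac1m\Big(\frac{cd}{\lambda}-C\lambda\log d\Big).$$
*For fixed $\lambda$ and sufficiently large $d$, the best worst-case expected defect of a $\lambda$-optimal learner over Gaussian problems is therefore $\Theta(d/m)$.*

*Proof sketch.* Concentrate the data near a random subspace of dimension about $d/2$. Two targets drawn from the posterior given the core disagree on a wedge of mass $\Omega(d/m)$. The spare dimensions hold about $d/2$ copies of the core and its wedge, and halfspaces can choose between the two targets independently in each copy.

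An optimal learner must learn a typical wedge from $O(\lambda)$ of its points. By symmetry, this applies to the true wedge. In the presence of the decoys, a wedge point is thus worth $\Omega(d/(\lambda m))$ on average.

Without the decoys, we can add $\Omega(d/\log d)$ such points, drawing a new wedge each time, before the posterior contracts substantially. Their gains total at most $\lambda d/m$, so their average gain is $O(\lambda\log d/m)$. The defect must cover the difference. Appendices A and B give the full proof. □

**Remark 3.2** (Consequence for selection). The guarantees for greedy, leave-one-out and Shapley selection in Remark 5.2 of Anonymous (2026) lose $O(k\sigma^\star)$ at budget $k$. The expected gain available above the core is at most $\lambda d/m$. On the problem of Theorem 3.1, for large $d$, the quantity $k\,\mathbb E\sigma^\star$ exceeds this gain once $k\ge C\lambda^2$. This threshold does not improve with $m$.

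## 4 Without Regularity, the Defect Exceeds the Error

Optimal learners remove the logarithm of Theorem 2.3 from their error. They cannot remove it from their defect.

**Theorem 4.1** (Distribution-free lower bound). *Let $m\ge d\ge10$. For every $\lambda$-optimal learner there is a problem, whose distribution has an everywhere positive density, with*
$$\mathbb E\sigma^\star(S_m)\ \ge\ \frac dm\Big(\frac{c\log(m/d)}{\lambda}-\lambda\Big).$$
*For fixed $\lambda$ and sufficiently large $m/d$, the best worst-case expected defect of a $\lambda$-optimal learner is therefore $\Theta((d/m)\log(m/d))$.*

*Proof sketch.* Place about $m/\log(m/d)$ equally likely atoms on a moment curve. The core misses $\Omega(d)$ of them. Glue a positive and a negative copy of the curve along these atoms, so that either copy could be the true distribution. The shared atoms now act as the wedge, and their mass is $\Omega((d/m)\log(m/d))$. Among the decoys, one point is worth an $\Omega(1/\lambda)$ fraction of this mass. Directly above the core, it is worth at most $R(S_m)$. Appendix C gives the full proof. □

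A defect is a difference of two marginal gains. So on some correctly labelled superset of the core, one point's leave-one-out score is larger in magnitude than the learner's whole error on the core, by a logarithmic factor in expectation.

## 5 When Can the Defect Be Smaller? Known Covariance Helps Inconsistent Learners

The hard Gaussian in Theorem 3.1 is ill-conditioned, and the learner does not know its orientation. We now fix $\mathcal D=N(0,I_d)$. By whitening, this covers any known nonsingular covariance.

**Theorem 5.1** (Consistency forces the full defect). *Let $m\ge d\ge4$ and $\mathcal D=N(0,I_d)$. For every consistent learner there is a target with*
$$\mathbb E\sigma^\star(S_m)\ge(cd-C\log d)/m .$$

**Theorem 5.2** (A learner with smaller defect). *Let $d\ge4$ and $\mathcal D=N(0,I_d)$. There is a deterministic learner that returns a homogeneous halfspace and, for every target, satisfies*
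$$\mathbb E R(S_n)\le\frac{Cd}{n}\quad(n\ge1),\qquad \mathbb E\sigma^\star(S_m)\le\frac{C\sqrt d}{m}\quad(m\ge Cd).$$

*Proof sketch.* A consistent learner needs no decoys. Extra points confine its output near an arc, and three wedge points then remove a constant fraction of the error. For the upper bound, we average the convex hulls of the hypotheses making at most $1,\dots,d$ mistakes. One new point shifts this nested sequence by at most one position, so the average moves by $O(1/m)$. Its Steiner point moves at most $\sqrt d$ times as far. Appendix D gives both proofs. □

The stability of the Steiner point is classical (Schneider, 2014). Ben-Eliezer et al. (2022) use it in a similar way for private estimation.

## 6 Discussion

Coverage drives the defect to zero, but for distribution-free optimal learners it need not make the defect small relative to the value at stake. Theorem 5.2 achieves such a separation by giving up consistency and using the input distribution. We make no claim that this learner is computationally efficient, and whether its rate $\sqrt d/m$ is optimal is an **open question**. Our lower bounds limit guarantees stated through the defect. They do not show that a particular selection rule fails on a particular small pool.

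**Remark 6.1** (An i.i.d. pool suffices). All three lower bounds persist if $A$, $B$ and $z$ must come from an infinite i.i.d. sample that begins with the core. Each proof uses the defect only to bound violations whose points outside the core have a joint density, given the problem, the core and the set sizes. Such violations are almost surely bounded by the corresponding essential supremum. Every hard distribution has a positive density, so an infinite i.i.d. pool approaches that essential supremum almost surely.

## A Decoy Cores

### A.1 Lifting a problem

Fix a $\lambda$-optimal learner on $\mathbb R^d$, and set $p=\lfloor d/2\rfloor$ and $r=d-p$. A *base problem* is a problem $(P,\theta)$ on $\mathbb R^p$ with $\|\theta\|\le1$.

Consider the pairs $(\iota,w)$ in which $\iota:\mathbb R^p\to\mathbb R^d$ is a linear isometry, $\iota^\top w=\theta$ and $\|w\|=\sqrt d$. They form a single orbit of the orthogonal group $O(d)$. Draw $(\iota,w)$ from the invariant distribution on this orbit.

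For $\eta>0$, a *lift* of $x\in\mathbb R^p$ is the point $\iota x+\eta g$, labelled by $w$, where $g\sim N(0,I_d)$ is fresh for each point. The *lifted problem* has target $w$, and its inputs are lifts of $x\sim P$. Its density is everywhere positive. If $P=N(0,I_p)$, it is Gaussian with covariance $\iota\iota^\top+\eta^2I_d$.

For a finite multiset $A\subset\mathbb R^p$ with lift $\tilde A$, define
$$R_\eta(A)\triangleq\mathbb E R(\tilde A),\qquad \sigma_\eta(A)\triangleq\mathbb E\sigma^\star(\tilde A).$$
Both are evaluated in the lifted problem and averaged over $\iota$, $w$ and the noise.

### A.2 The amplification lemma

For two targets $\theta^+,\theta^-$, define the wedge and the agreement region
$$W=\{x:\langle\theta^+,x\rangle\langle\theta^-,x\rangle<0\},\qquad G=\{x:\langle\theta^+,x\rangle\langle\theta^-,x\rangle>0\}.$$

**Lemma A.1** (Amplification). *Let $(P^+,\theta^+)$ and $(P^-,\theta^-)$ be base problems with $P^\pm(W\cup G)=1$. Suppose $P^+$ and $P^-$ coincide on $W$, with mass $\mu\in(0,1)$ and conditional law $\rho$ there. Let $A^+,A^-\subset G$ be finite multisets, and set*
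$$\Gamma_\eta\triangleq\frac12\sum_{y\in\{+,-\}}\Big(\sigma_\eta(A^y)+R_\eta(A^y)-\mathbb E_{x\sim\rho}R_\eta(A^y+x)\Big),$$
*where term $y$ refers to the base problem $(P^y,\theta^y)$. Then $\liminf_{\eta\to0}\Gamma_\eta\ge\mu/(32\lambda)$.*

*Proof.* **Step 1: the copies.** Let $e$ be the unit vector along $\theta^+-\theta^-$, and let $\theta_0$ be the common projection of $\theta^\pm$ on $e^\perp\subset\mathbb R^p$. Write $\mathbb R^d=e^\perp\oplus\operatorname{span}(e_0,\dots,e_r)$, with the $e_j$ orthonormal. For $j\in[r]$ and $b\in\{+,-\}^r$, define
$$\iota_jx=\big(x-\langle x,e\rangle e\big)+\langle x,e\rangle e_j,\qquad w_b=\theta_0+\sum_{j=1}^r\langle\theta^{b_j},e\rangle e_j+\gamma_be_0 .$$
Since $1+r\le d$, we can choose $\gamma_b$ so that $\|w_b\|=\sqrt d$. Each $\iota_j$ is an isometry, and $\iota_j^\top w_b=\theta^{b_j}$.

Draw $O\in O(d)$, $J\in[r]$ and $b$ independently and uniformly, and put $y=b_J$. Given $J$ and $b$, the pair $(O\iota_J,Ow_b)$ has the law used to lift $(P^y,\theta^y)$. Below, $R$, $\Delta$ and $\sigma^\star$ refer to this lifted problem.

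**Step 2: an auxiliary sample.** Let $\kappa=4\lambda d$ and $n>\kappa$. Form a mixture on $\mathbb R^p$ in which $\rho$ has weight $\kappa/n$. Divide the remaining weight equally among $L=|A^+|+|A^-|+2$ components: a point mass for each entry of $A^+$ and of $A^-$, and the two laws $P^\pm(\cdot\mid G)$.

Draw $n$ independent points $O\iota_jx+\eta g$, with $x$ from the mixture and $j$ uniform in $[r]$, and label them by $Ow_b$. Let $T$ consist of the draws with component $\rho$ and $j=J$, and let $B$ consist of the rest. Then $\mathbb E|T|=\kappa/r\le8\lambda$.

**Step 3: with $T$, the risk is small.** Given $O$ and $b$, the multiset $B+T$ is an i.i.d. sample from a problem, and it is independent of $J$. The learner's expected error on that problem is at most $\lambda d/n$.

Dividing by the mixture weights, its expected error on the lift of $\rho$ in copy $J$ is at most $1/4$. Its expected errors on the lifts of $P^\pm(\cdot\mid G)$ in copy $J$ sum to at most $L\lambda d/(n-\kappa)$. Hence
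$$\mathbb E R(B+T)\le\frac\mu4+\frac{L\lambda d}{n-\kappa}.\tag{3}$$

**Step 4: without $T$, the risk is large.** Fix $n$, and draw a test point by lifting $x\sim\rho$ in copy $J$. With probability tending to one as $\eta\to0$, each of the $n+1$ points has its noiseless label $\operatorname{sign}\langle\theta^{b_j},x\rangle$. The same holds after flipping $b_J$.

The positions of the points do not depend on $b$, and each point of $B$ has $j\ne J$ or $x\in G$. Outside an event of vanishing probability, flipping $b_J$ therefore leaves $B$ unchanged and reverses the test label. Thus
$$\liminf_{\eta\to0}\mathbb E R(B)\ge\mu/2.\tag{4}$$

**Step 5: comparison with the core.** Let $\mathcal E$ be the event that every point-mass component is drawn at least once with $j=J$. Its probability does not depend on $\eta$ and tends to one as $n\to\infty$. On $\mathcal E$, form $\tilde A\subseteq B$ from the first such draw for each entry of $A^y$.

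For each draw, record its component and whether $j=J$. This record is independent of $(O,J,b)$, and it determines $\mathcal E$ and $|T|$. Given $(O,J,b)$ and a record in $\mathcal E$, the multiset $\tilde A$ is a lift of $A^y$, and each point of $T$ is an independent lift of $x\sim\rho$. Applying (1) to $\tilde A\subseteq B$ gives
$$\mathbb E\big[|T|\mathbf 1_{\mathcal E}\big]\,\Gamma_\eta\ \ge\ \mathbb E\big[R(B)-R(B+T)\big]-\Pr[\mathcal E^c].$$
By (3) and (4), the right side is positive for large $n$ and then small $\eta$. We may therefore replace the coefficient on the left by $8\lambda$. Letting $\eta\to0$ and then $n\to\infty$ yields $8\lambda\liminf_{\eta\to0}\Gamma_\eta\ge\mu/4$. □

## B Proof of Theorem 3.1

### B.1 Wedge points contract the posterior slowly

Let $m\ge p\ge4$, $P=N(0,I_p)$ and $\alpha=(p-1)/(2\pi em)$. Draw $\theta$ uniformly from the unit sphere, and let $A_0$ be $m$ i.i.d. points labelled by $\theta$. For $t=0,1,\dots$, proceed as follows.

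1. Draw $\theta_t'$ from the conditional law of $\theta$ given the history, conditionally independently of $\theta$. The history consists of $A_0$ and the earlier outcomes of step 2.
2. Let $\mu_t=\angle(\theta,\theta_t')/\pi$ be the mass of their wedge. If $\mu_t<\alpha$, the outcome is "skip" and $A_{t+1}=A_t$. Otherwise, the outcome is a point drawn from $P$ conditioned on the wedge and labelled by $\theta$. Add it to $A_t$ to obtain $A_{t+1}$.

Given the history, $\theta$ and $\theta'_t$ are exchangeable. Almost surely, $A_t$ lies in their agreement region and $\mu_t<1$. The process resembles query by committee (Freund et al., 1997), and the count below adapts the idea of Long (1995).

**Lemma B.1** (The posterior stays spread out). *There is an integer $\tau\ge cp/\log p$ such that $\Pr[\mu_t\ge\alpha]\ge1/2$ for all $t<\tau$.*

*Proof.* Let $U$ be the union of the wedges of all pairs of unit vectors that strictly separate $A_0$. Every $x\in U$ satisfies $|\langle\theta,x\rangle|\le\pi\operatorname{rad}_0(A_0)\|x\|$. A coordinate of a uniform unit vector has density at most $\sqrt p/2$. So by (2),
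$$\mathbb E P(U)\le\pi\sqrt p\;\mathbb E\operatorname{rad}_0(A_0)\le Cp^{3/2}/m .$$

Define a measure $\nu$ on outcomes by giving mass one to "skip" and using $P|_U/\alpha$ for each of the two labels. It depends only on $A_0$. It dominates the conditional law of each outcome given $\theta$ and the history. Its total mass is $|\nu|=1+2P(U)/\alpha$, so Markov's inequality gives $\Pr[|\nu|>\beta]\le1/4$ for some $\beta=C\sqrt p\ge2$.

Condition on the unlabelled points of $A_0$. They admit at most $2(em/(p-1))^{p-1}$ strictly separable labelings (Cover, 1965). For each labeling, the joint measure of $\theta$ and the first $t$ outcomes is dominated by the uniform measure on the sphere times $\nu^{\otimes t}$.

The law of $\theta'_t$ is determined by the history. Moreover, $\mu_t<\alpha$ places $\theta$ in a cap of angular radius $\pi\alpha$ around $\theta'_t$, whose uniform measure is at most $\frac12(\pi\alpha)^{p-1}$. Therefore
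$$\Pr[\mu_t<\alpha,\ |\nu|\le\beta]\le\Big(\frac{em}{p-1}\Big)^{p-1}\beta^t(\pi\alpha)^{p-1}=\beta^t\,2^{-(p-1)}.$$
This is at most $1/4$ for $t<\tau\triangleq1+\lfloor(p-3)/\log_2\beta\rfloor$. □

### B.2 Completing the proof

Run the process with $p=\lfloor d/2\rfloor$. Evaluating lifts in the base problem $(P,\theta)$, set
$$s_\eta=\mathbb E\sigma_\eta(A_0),\qquad a_{t,\eta}=\mathbb E\big[R_\eta(A_t)-R_\eta(A_{t+1})\big].$$
Given $(\theta,\iota,w)$, the lift of $A_0$ is an i.i.d. sample from a Gaussian problem. Hence $s_\eta$ is an average of $\mathbb E\sigma^\star(S_m)$ over Gaussian problems, and
$$\sum_{t<\tau}a_{t,\eta}\le\mathbb E R_\eta(A_0)\le\lambda d/m.\tag{5}$$

On the event $\mu_t\ge\alpha$, apply Lemma A.1 with $P^\pm=P$, targets $\theta,\theta'_t$ and $A^\pm=A_t$. Exchangeability gives
$$\mathbb E\big[\mathbf 1\{\mu_t\ge\alpha\}\Gamma_\eta\big]=\mathbb E\big[\mathbf 1\{\mu_t\ge\alpha\}\sigma_\eta(A_t)\big]+a_{t,\eta}\le s_\eta+a_{t,\eta}.\tag{6}$$
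Since $\Gamma_\eta\ge-1$, Fatou's lemma and Lemma B.1 show that the left side has lower limit at least $\alpha/(64\lambda)$ for each $t<\tau$. Averaging over $t$ and using (5),
$$\liminf_{\eta\to0}s_\eta\ge\frac{\alpha}{64\lambda}-\frac{\lambda d}{\tau m}.$$
For small enough $\eta$, some Gaussian problem thus has expected defect at least $\alpha/(128\lambda)-\lambda d/(\tau m)$. Substituting $\alpha\ge cd/m$ and $\tau\ge cd/\log d$ proves the lower bound. The SVM gives the matching upper bound by Proposition 2.4. □

## C Proof of Theorem 4.1

**Missed atoms.** Let $\ell=\lfloor(p-2)/3\rfloor$, so that $d/15\le\ell\le d/6$. Set $N=\lceil4m/\ln(m/\ell)\rceil$, which satisfies $2\ell<N\le5m/\ln(m/\ell)$. Draw $t_1,\dots,t_m$ independently and uniformly from $[N]$, and let $Z$ count the values never drawn. Then
$$\mathbb EZ=N(1-1/N)^m\ge Ne^{-2m/N}\ge4\ell\,\frac{\sqrt{m/\ell}}{\ln(m/\ell)}\ge5\ell .$$
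The events that different values are missed are negatively correlated, so $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $\Pr[Z\ge\ell]\ge1/2$. On this event, let $M$ consist of the $\ell$ smallest missed values.

**Two glued problems.** Let $\phi(t)=(1,t,\dots,t^{2\ell})\in V\triangleq\mathbb R^{2\ell+1}$, and identify polynomials with their coefficient vectors in $V$. Define
$$a(t)=1,\qquad q(t)=1-2\prod_{s\in M}(t-s)^2 .$$
Then $q=1$ on $M$ and $q\le-1$ on $[N]\setminus M$.

Let $F=\operatorname{span}\phi(M)$, and write $x=x_F+x_\perp$ for the decomposition $V=F\oplus F^\perp$. Since $q=a$ on $M$, we have $q_F=a_F$. The space $F\oplus F^\perp\oplus F^\perp$ has dimension $3\ell+2\le p$, so we regard it as a subspace of $\mathbb R^p$. Define two isometries and two targets by
$$\psi_+x=(x_F,x_\perp,0),\qquad\psi_-x=(x_F,0,x_\perp),$$
$$\theta^+=(a_F,a_\perp,q_\perp)/\Lambda,\qquad\theta^-=-(a_F,q_\perp,a_\perp)/\Lambda .$$
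Here $\Lambda$ is one constant for which $\|\theta^\pm\|\le1$ for all the finitely many possible $M$. The targets act on the atoms as follows.

| Atom | $\Lambda\langle\theta^+,\cdot\rangle$ | $\Lambda\langle\theta^-,\cdot\rangle$ |
|---|---|---|
| $\psi_+\phi(t)$, $t\notin M$ | $1$ | $-q(t)>0$ |
| $\psi_-\phi(t)$, $t\notin M$ | $q(t)<0$ | $-1$ |
| $\psi_+\phi(t)=\psi_-\phi(t)$, $t\in M$ | $1$ | $-1$ |

Let $P^y$ be uniform on $\psi_y\phi([N])$, and let $A^y=\{\psi_y\phi(t_i)\}_{i\le m}$. By the table, Lemma A.1 applies with $\mu=\ell/N$.

**The lifted problem does not depend on the core.** The lifts of $P^y$ and $A^y$ depend on $(\iota,w)$ only through $(\iota',w)$, where $\iota'=\iota\psi_y$. This pair has an $O(d)$-invariant law on the single orbit
$$\{(\iota',w):\ \iota':V\to\mathbb R^d\text{ is an isometry},\ \iota'^\top w=ya/\Lambda,\ \|w\|=\sqrt d\}.$$
The orbit does not depend on $M$. We may therefore draw a uniform sign $y$ and the pair $(\iota',w)$ first, and the indices $t_i$ afterwards. The points $\iota'\phi(t_i)+\eta g_i$ then form an i.i.d. core for the resulting problem, whether or not $Z\ge\ell$.

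Let $s_\eta$ be the expected defect above this core, averaged over the problem. The expected risk of the core is at most $\lambda d/m$. Risks and defects are nonnegative, so
$$s_\eta+\lambda d/m\ \ge\ \mathbb E\big[\mathbf 1\{Z\ge\ell\}\,\Gamma_\eta\big].$$
The right side is a finite sum, and by Lemma A.1 its lower limit is at least $\ell/(64\lambda N)$. For small enough $\eta$, some problem thus has expected defect at least $\ell/(128\lambda N)-\lambda d/m$. Since $\ell/N\ge d\ln(m/d)/(75m)$, the lower bound follows. The SVM again gives the matching upper bound. □

## D Full Proofs for Section 5

### D.1 Proof of Theorem 5.1

**Lemma D.1** (Amplification for consistent learners). *Let $\mathcal D=N(0,I_d)$. Let $\theta^\pm$ be unit vectors whose wedge has mass $\mu\in(0,1)$ and conditional law $\rho$, and let $A\subset G$ be finite. For a consistent learner, the average of $\sigma^\star(A)+\mathbb E_{z\sim\rho}\Delta(z\mid A)$ over the two targets is at least $\mu/12$.*

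*Proof.* Let $B_n$ be $A$ together with the first $n$ points of an i.i.d. sequence from $\mathcal D(\cdot\mid G)$. Both targets label $B_n$ identically, so the average of $R(B_n)$ over them is at least $\mu/2$.

The unit vectors that weakly separate $B_n$ form a decreasing sequence of compact sets. Almost surely, the positive points of the sequence are dense in the cone $\{x:\langle\theta^+,x\rangle\ge0,\ \langle\theta^-,x\rangle\ge0\}$. By Farkas' lemma, the intersection of the compact sets lies in the shorter arc joining $\theta^+$ and $\theta^-$.

Fix either target, and parametrize the arc by error, which runs from $0$ to $\mu$. A correctly labelled point from $\rho$ excludes everything beyond a uniformly distributed position on the arc. If $T$ consists of three independent such points, the largest surviving error has mean $\mu/4$. Compactness and bounded convergence give $\limsup_n\mathbb E R(B_n+T)\le\mu/4$. Apply (1) to $A\subseteq B_n$, average over the targets, and divide by $|T|=3$. □

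Now run the process of Appendix B.1 with $p=d$, without lifting. The gains $a_t=\mathbb E[R(A_t)-R(A_{t+1})]$, for $t<\tau$, sum to at most $\mathbb E\operatorname{rad}_0(A_0)\le Cd/m$. As in (6), exchangeability and Lemmas B.1 and D.1 give $\mathbb E\sigma^\star(A_0)+a_t\ge\alpha/24$ for each $t<\tau$. Averaging over $t$,
$$\mathbb E\sigma^\star(A_0)\ge\frac\alpha{24}-\frac{Cd}{\tau m}\ge\frac{cd-C\log d}{m}.$$
The left side is an average over targets, so some target attains the bound. □

### D.2 Proof of Theorem 5.2

**Nearly consistent hypotheses are accurate.** Let $m\ge4d$. A uniformly random subset of $S_m$ of size $\lfloor m/4\rfloor$ avoids any given $d$ points with probability at least $(2/3)^d\ge e^{-d}$. Hence, for every $\varepsilon$,
$$\Pr[\operatorname{rad}_d(S_m)>\varepsilon]\le e^d\Pr[\operatorname{rad}_0(S_{\lfloor m/4\rfloor})>\varepsilon].$$
Together with (2), this gives
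$$\Pr\big[\operatorname{rad}_d(S_m)>C(d+u)/m\big]\le e^{-u}\qquad(u\ge0).\tag{7}$$
For $m<4d$, (7) holds trivially once $C\ge4$.

**The learner.** For a nonempty compact convex set $K$ with support function $h_K$, the Steiner point is $\operatorname{st}(K)=d\,\mathbb E[\xi\,h_K(\xi)]$, where $\xi$ is a uniform unit vector. It lies in $K$ (Schneider, 2014). Since $\mathbb E|\langle\xi,e\rangle|\le1/\sqrt d$ for every unit vector $e$,
$$\|\operatorname{st}(K)-\operatorname{st}(K')\|\le\sqrt d\,\max_{\|\xi\|=1}|h_K(\xi)-h_{K'}(\xi)|.\tag{8}$$

Let $K_j(T)$ be the closed convex hull of the unit vectors that make at most $j$ mistakes on $T$. Form the Minkowski average $K(T)=\frac1d\sum_{j=1}^dK_j(T)$. The learner returns the halfspace with normal $\operatorname{st}(K(T))$, or a fixed halfspace if this vector is zero or undefined.

**Error and defect.** Normalize $\|w\|=1$ and put $\varepsilon=\operatorname{rad}_d(S_m)$. Suppose that $\varepsilon\le1/(2\pi)$, and let $T\supseteq S_m$ and $z$ be correctly labelled. For $0\le j\le d$, the set $K_j(T)$ contains $w$ and lies in the ball of radius $\pi\varepsilon\le1/2$ around $w$. Also,
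$$K_{j-1}(T)\subseteq K_j(T+z)\subseteq K_j(T)\qquad(1\le j\le d).$$
Summing support functions and telescoping gives, on unit vectors,
$$0\le h_{K(T)}-h_{K(T+z)}\le\frac{h_{K_d(T)}-h_{K_0(T)}}{d}\le\frac{\pi\varepsilon}{d}.$$

By (8), adding $z$ moves the output normal by at most $\pi\varepsilon/\sqrt d$. The error $\angle(\cdot,w)/\pi$ is $(2/\pi)$-Lipschitz on the ball of radius $1/2$ around $w$. Therefore
$$R(S_m)\le2\varepsilon,\qquad|\Delta(z\mid T)|\le\frac{2\varepsilon}{\sqrt d},\qquad\sigma^\star(S_m)\le\frac{4\varepsilon}{\sqrt d}.$$

If instead $\varepsilon>1/(2\pi)$, then $R(S_m)\le1\le2\pi\varepsilon$ and $\sigma^\star(S_m)\le2$. By (7), $\mathbb E\varepsilon\le Cd/m$ for every $m$, which proves the error bound. For $m\ge Cd$, (7) also gives $\Pr[\varepsilon>1/(2\pi)]\le e^{-cm}$. Hence $\mathbb E\sigma^\star(S_m)\le C\sqrt d/m$. □
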